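# Greedy *pMSE* Mechanism: Differentially Private Synthetic Data with Depth-Free Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pMSE* mechanism of Snoke and Slavković releases synthetic data that a classification tree finds hard to tell from the original. Its privacy rests on a sensitivity bound of $1/n$, proved for globally optimal trees. Such trees are NP-hard to fit, and the greedy trees used in practice violate the bound. We show that the exact bound for optimal trees is $1/(2(n+1))$, and we then remove the need for global optimality. For $q$ unbounded variables and any tolerance $\eta$, we construct a quality function that reproduces the greedy *pMSE* up to near-ties of relative size $\eta$. Its sensitivity is $O(\log(qn)/(\eta n))$ at every tree depth. A Monte Carlo implementation selects among candidate models in polynomial time and satisfies pure $\epsilon$-differential privacy. The sensitivity is optimal up to the logarithm. For polynomially small $\eta$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this remains true among efficient quality functions allowed to use better trees than the greedy ones.

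## 1 Introduction

Synthetic data let analysts work with a complete dataset when the original records cannot be shared. One measure of their quality is the propensity score mean-squared error, or *pMSE* (Woo et al., 2009; Snoke et al., 2018). It is small when a classifier cannot separate synthetic from original records.

Snoke and Slavković (2018) made this measure the basis of a release method satisfying differential privacy (DP). Their main theorem says that changing one of $n$ records changes the *pMSE* by at most $1/n$, provided the classifier is a tree that globally minimizes the Gini Index. They observed that greedy fitting sometimes violates the bound, and they named the cost of global optimization as their primary limitation. This paper addresses that limitation.

Our contributions are:

1. the exact sensitivity, $1/(2(n+1))$, in the setting of their theorem;
2. a sensitivity bound for randomized greedy trees that does not depend on depth;
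3. a quality function built from those trees, which tracks the greedy *pMSE* at every scale and gives a polynomial-time $\epsilon$-DP mechanism;
4. lower bounds matching its sensitivity up to a logarithmic factor.

The first is an elementary sharpening. The other three are the substance of the paper.

Section 2 gives background and discusses related methods. Section 3 defines the mechanism, Section 4 states the sensitivity and privacy results, and Section 5 shows that they are nearly optimal. Section 6 concludes. All proofs are in the Appendix.

## 2 Differential Privacy Preliminaries

The original data are $X\in\mathbb R^{n\times q}$. A synthetic dataset $Y\in\mathbb R^{n\times q}$ is drawn from a model with parameter $\theta$. We write $d(X,X')$ for the number of rows in which two datasets differ. Logarithms are natural unless marked otherwise.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal M$ is $\epsilon$-DP if $P(\mathcal M(X)\in E)\le e^\epsilon P(\mathcal M(X')\in E)$ for every event $E$ whenever $d(X,X')=1$.

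**Definition 2.** The sensitivity of a score $s(X,Y)$ is
$$\Delta s=\sup_Y\ \sup_{d(X,X')=1}|s(X,Y)-s(X',Y)|.$$

As Snoke and Slavković note, a bound on $\Delta s$ passes to the quality function $u(X,\theta)=E_\theta[s(X,Y)]$ and to averages over finitely many synthetic datasets. We therefore work with a fixed $Y$.

**Proposition 1** (McSherry and Talwar, 2007). *Suppose $\Delta s\le\Delta$ and $Y_1,\dots,Y_B$ do not depend on $X$. Choosing $i$ with probability proportional to $\exp(-\epsilon s(X,Y_i)/(2\Delta))$ is $\epsilon$-DP.*

Generating fresh records from the chosen model is post-processing and costs no further privacy.

### 2.1 Review of Related Methods

The closest result is the theorem of Snoke and Slavković. Later work uses the *pMSE* to evaluate private synthetic data (e.g., Bowen and Snoke, 2019), but we know of no later sensitivity bound that covers greedy fitting. The instability of greedy trees is well known (Li and Belford, 2002).

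Friedman and Schuster (2010) bounded the effect of adding a record on the Gini Index, and our Theorem 1 refines their calculation. They also chose splits with the exponential mechanism, as we do. Their trees are released, and the privacy budget is divided among the levels. Snoke and Slavković suggested composing such private fits with their mechanism. We release no tree, and our privacy cost grows neither with depth nor with the number of trees fitted.

Hara and Yoshida (2023) use randomized splits to stabilize the structure of a tree against deletion of a random record. We need worst-case stability of its value. Bressan et al. (2023) maintain approximately greedy trees under updates, and our Definition 3 is a variant of their notion of feasibility.

Gupta et al. (2010) showed that the approximate-DP cost of randomized greedy set cover need not grow with the number of steps. This motivates our depth-free bound. In set cover, a record stops mattering once it is covered. In a tree, it affects every split on its path, in either direction, so a different argument is needed.

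## 3 Sampling Differentially Private Synthetic Data via Greedy Trees

### 3.1 Defining the Greedy *pMSE*

A tree recursively splits $\mathbb R^q$ by conditions $x_k\le c$ or $x_k<c$. For a node $A$ containing $a$ synthetic and $b$ original records, define its mass, propensity and impurity by
$$m(A)=\frac{a+b}{2n},\qquad p(A)=\frac a{a+b},\qquad I(A)=m(A)p(A)(1-p(A)),$$
with $p(A)=0$ if $a=0$. The gain of a split of $A$ into $A_0,A_1$ is $I(A)-I(A_0)-I(A_1)\ge0$. Let $G(A)$ be the largest gain available at $A$. The *pMSE* of a tree $T$ is
$$V(T)=\sum_{\text{leaves }A}m(A)\big(p(A)-\tfrac12\big)^2=\frac14-\sum_{\text{leaves }A}I(A). \tag{1}$$
The root has impurity $1/4$, so $V(T)$ is also the sum of the gains of all splits.

Fix a depth limit $1\le D\le2n$ and a complexity threshold $\kappa\ge0$. A tree is *admissible* if it has depth at most $D$ and each split gains more than $\kappa$. Taking $D=2n$ leaves the depth unrestricted. Let $V^{\rm opt}(X,Y)$ be the largest *pMSE* of an admissible tree.

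**Definition 3.** An admissible tree is *$\sigma$-greedy* if the split at each internal node $A$ gains at least $G(A)-\sigma$, and each leaf $A$ of depth less than $D$ has $G(A)\le\kappa+\sigma$.

The $0$-greedy trees are those grown by the usual CART rule (Breiman et al., 1984) with these stopping conditions. For $0\le\eta\le1$, define
$$
\begin{aligned}
V^-_\eta(X,Y)&=\sup\{t\in[0,\tfrac14]:\text{ every }\eta t\text{-greedy tree has }V(T)\ge t\},\\
V^+_\eta(X,Y)&=\sup\{t\in[0,\tfrac14]:\text{ some }\eta t\text{-greedy tree has }V(T)\ge t\}.
\end{aligned}
$$
Every $0$-greedy tree satisfies $V^-_\eta\le V(T)\le V^+_\eta\le V^{\rm opt}$. For fixed data and small enough $\eta$, the two quantities are the smallest and largest greedy *pMSE* over all ways of breaking exact ties. The tolerance $\eta t$ is relative to the *pMSE* itself, which matters because good synthetic data have a small *pMSE*.

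**Definition 4.** A score $s$ is *$\eta$-faithful* if, for all $X$ and $Y$,
$$V^-_\eta(X,Y)-\frac1{4n}\le s(X,Y)\le V^+_\eta(X,Y)+\frac1{4n}.$$

### 3.2 Defining the Quality Function using Randomized CART Models

**Algorithm 1: Randomized greedy tree.**
*Input:* $X$, $Y$, depth limit $D$, temperature $\lambda>0$, stopping score $\kappa'\ge0$.

Starting at the root, treat each node $A$ as follows, using fresh randomness.

1. If $A$ has depth $D$ or contains no synthetic record, make it a leaf.
2. Otherwise list the splits $x_k\le y_k$ and $x_k<y_k$, for every coordinate $k$ and every synthetic record $y$ in $A$. Score each by its gain. Add the option "stop" with score $\kappa'$.
3. Choose an option with probability proportional to $\exp(\text{score}/\lambda)$. If it is a split, treat both children in the same way. Empty children are allowed.

The list of options does not depend on $X$, yet it always contains a split of gain $G(A)$ (Lemma 1). Thus no bounds on the data and no discretization are needed.

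To obtain a faithful score, we use one temperature for each dyadic scale of the *pMSE*. Let $0<\eta\le1$ and
$$L=\log(6qn^4),\qquad \mathcal C=\{2^{-k}/4:\ k=0,\dots,\lfloor\log_2n\rfloor\}.$$
For $\tau\in\mathcal C$, put $\sigma_\tau=\eta\tau/4$. Let $T_\tau$ be the output of Algorithm 1 with $\lambda=\sigma_\tau/(2L)$ and $\kappa'=\kappa+\sigma_\tau/2$. Define
$$\psi_\tau(v)=\min\{v,\ \tau,\ \max(0,2v-\tau/2)\}.$$
This function is nondecreasing and 2-Lipschitz. It is zero on $[0,\tau/4]$, equals $v$ on $[\tau/2,\tau]$, and is constant beyond $\tau$. Our score is
$$s_\eta(X,Y)=\max_{\tau\in\mathcal C}E\big[\psi_\tau(V(T_\tau))\big]. \tag{2}$$

**Algorithm 2: Greedy *pMSE* mechanism.**
*Input:* $X$, $\epsilon$, $\eta$, $D$, $\kappa$, and candidates $\theta_1,\dots,\theta_B$ chosen independently of $X$, for example from a prior.

1. Set $\Delta=33L/(\eta n)$, $H=\epsilon+\log(2|\mathcal C|)$ and $R=\lceil H/(8\Delta^2)\rceil$.
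2. Draw a synthetic dataset $Y_i$ from each $\theta_i$.
3. Compute an estimate $\hat s_i$ of $s_\eta(X,Y_i)$ by replacing each expectation in (2) with an average over $R$ independent trees.
4. Choose $i$ with probability proportional to $\exp(-\epsilon\hat s_i/(4\Delta))$. Release $\theta_i$ and synthetic data drawn from it.

## 4 Theoretical Results for the Sensitivity Bound

We begin with the setting of the original theorem.

**Theorem 1.** *Let $s(X,Y)$ be the pMSE of a Gini-optimal partition from any family of finite partitions that does not depend on $X$. Then*
$$\Delta s\le\frac1{2(n+1)}.$$
*Equality holds for trees with any positive limit on their depth or number of splits.*

The next result replaces global optimization with randomized greedy fitting.

**Theorem 2.** *Let $T$ be the output of Algorithm 1. Let $\tau>0$, and let $\psi:[0,\infty)\to\mathbb R$ be 1-Lipschitz and constant on $[\tau,\infty)$. For every depth limit, dimension and stopping score, $E[\psi(V(T))]$ has sensitivity at most*
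$$\frac1{2n}\Big(1+\frac{4\tau}\lambda\Big).$$
*In particular, the expected pMSE has sensitivity at most $(1+1/\lambda)/(2n)$.*

Adding up a record's worst-case influence at each level would multiply the second term by a factor of order $D$. Two properties of the Gini Index avoid this loss. A record influences a split only to the extent that the split changes its propensity. In a large node, such a change produces a large gain, and gains stop mattering once their total reaches $\tau$. In a small node, such a change requires discarding a matching fraction of the node, so the effects telescope. A martingale argument joins the two cases.

Our main result follows by applying Theorem 2 at every scale.

**Theorem 3.** *For all $n,q,D,\kappa$ and $0<\eta\le1$, the score $s_\eta$ is $\eta$-faithful, and*
$$\Delta s_\eta\le\frac{33\log(6qn^4)}{\eta n}.$$

This theorem concerns expectations over trees. It does not bound the sensitivity of a Monte Carlo average with its random seeds fixed. Nevertheless, the simulation error changes each output probability by only a bounded factor, so the implemented mechanism has pure DP.

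**Theorem 4.** *Algorithm 2 is $\epsilon$-DP. It grows $B|\mathcal C|R$ trees, each in $O(Dqn\log(2n))$ real-arithmetic operations, and $R=O(Hn^2)$. For every $X$ and $0<\delta<1$, with probability at least $1-\delta$ the chosen index $i$ satisfies*
$$V^-_\eta(X,Y_i)\le\min_jV^+_\eta(X,Y_j)+\frac{4\Delta}\epsilon\log\frac B\delta+\Delta+\frac1{2n}.$$

For $\epsilon\le1$, the selection error thus keeps the order $1/(n\epsilon)$ available with optimal trees, up to the factor $L/\eta$.

## 5 Optimality of the Sensitivity Bound

Some tolerance for near-ties is unavoidable, and $1/\eta$ is the correct dependence on it.

**Theorem 5.**

*(a) Let $q=D=2$, $\kappa=0$, $n\ge40$ and $0\le\eta\le1/20$. Every $\eta$-faithful score has sensitivity at least*
$$\frac1{30(\eta n+2)}.$$
*If $n\equiv1\pmod 4$, one record can change the ordinary greedy pMSE by at least $1/12$.*

*(b) For all $n,q,D,\kappa$ and $0<\eta\le1$, some $\eta$-faithful score has sensitivity at most $4/(\eta n)$.*

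The best possible worst-case sensitivity is therefore $\Theta(1/(\eta n))$ for $1/n\le\eta\le1/20$. The score in (b) is defined by a supremum over all datasets, and we have no efficient way to compute it. Part (a) also shows that ordinary greedy CART admits no sensitivity bound that tends to zero with $n$.

One might hope to do better by letting the score take any value up to $V^{\rm opt}$, so that it may use trees better than the greedy ones. This does not help efficient algorithms.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Fix $0<c<1$, and let $\eta=n^{-c}$ and $\kappa=0$. Suppose a family of scores satisfies, for all $n,q,D$,*
$$V^-_\eta-\frac1{4n}\le s\le V^{\rm opt}+\frac1{4n},\qquad \Delta s\le\frac{c_0}{\eta n}.$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with input $(X,Y,D)$ estimates $s$ within $c_0$ with probability at least $2/3$.*

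## 6 Conclusions and Future Work

The *pMSE* mechanism does not need globally optimal trees. Randomized greedy trees of any depth give pure $\epsilon$-DP in polynomial time, with sensitivity within a logarithmic factor of the best possible for a faithful score.

We do not know whether an efficient score can avoid that logarithm. The number of trees in Algorithm 2 is polynomial but large, our constants are not optimized, and we report no simulations. The running time is also linear in the number of candidate parameters. We have addressed the cost of fitting the classifier, and the cost of searching a high-dimensional parameter space remains.

## 7 Appendix: Proofs of Theorems 1–4

Write $J(a,b)=ab/(a+b)$, with $J(0,0)=0$, so that $I(A)=J(a,b)/(2n)$. The function $J$ is symmetric, and it is nondecreasing and concave in each argument. We allow original records to have fractional weights. Since $\partial J/\partial b=(a/(a+b))^2$, the derivative with respect to the weight $w_z$ of an original record $z$ is
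$$\frac{\partial I(A)}{\partial w_z}=\frac{\mathbf 1\{z\in A\}\,p(A)^2}{2n}. \tag{3}$$
This also holds when $a=0$, where both sides vanish.

**Lemma 1.**

*(a) If a split of $A$ has gain $g$ and a child $A'$ of positive mass, then*
$$m(A')\big(p(A')-p(A)\big)^2\le g,\qquad m(A)\,|p(A')-p(A)|\le m(A)-m(A').$$

*(b) Replacing one original record changes the pMSE of a fixed tree by at most $1/(2n)$, and the gain of a fixed split by at most $1/n$.*

*(c) If $A$ contains a synthetic record, some split listed in Algorithm 1 has gain $G(A)$.*

Part (c) is a version of the boundary-point principle of Fayyad and Irani (1992).

*Proof.* (a) Let $A''$ be the other child. The propensity $p(A)$ is the mass-weighted mean of $p(A')$ and $p(A'')$. Hence
$$g=m(A')(p(A')-p(A))^2+m(A'')(p(A'')-p(A))^2$$
and $m(A)(p(A')-p(A))=m(A'')(p(A')-p(A''))$. Both inequalities follow.

(b) Move unit weight continuously from the old record to the new one. By (1) and (3), the derivative of $2nV$ is a difference of two numbers in $[0,1]$. The derivative of $2n$ times a gain is a difference of two numbers in $[-1,1]$.

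(c) Take any split on coordinate $k$. Among the synthetic records in $A$, let $y^-$ be the largest $k$th coordinate sent left and $y^+$ the smallest sent right. Use $-\infty$ or $+\infty$ if there is none. The splits $x_k\le y^-$ and $x_k<y^+$ divide the synthetic records as the given split does, and the numbers of original records they send left bracket the number it sends left.

The gain is convex in that number, so one of these two splits gains at least as much. An infinite threshold has gain zero, all gains are nonnegative, and at least one threshold is finite. We may therefore choose a finite threshold, which is on the list. ∎

### Proof of Theorem 1

Adding an original record to a cell with $a\ge1$ increases $J$ by
$$\frac{a^2}{(a+b)(a+b+1)}\le\frac a{a+1}\le\frac n{n+1}.$$
The increase is zero if $a=0$. Let $j_0$ be the minimum of $\sum J$ over the family when only the $n-1$ original records shared by $X$ and $X'$ are present. The minima for $X$ and $X'$ both lie in $[j_0,\,j_0+n/(n+1)]$. Dividing by $2n$ gives the bound.

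For equality, put all of $Y$ at the origin and all of $X$ at $(1,0,\dots,0)$. The minimum is $0$. After one original record moves to the origin, it is $J(n,1)=n/(n+1)$. ∎

### Proof of Theorem 2

**Step 1: interpolation.** Let $X'$ be obtained by replacing $z$ with $z'$. Give these records weights $1-t$ and $t$. Identify a tree with the choices that produced it. The set of possible trees is finite and does not depend on $t$. Each tree has a smooth positive probability $P_t(T)$ and a smooth value $V_t(T)$. Thus
$$F(t)=\sum_TP_t(T)\,\psi(V_t(T))$$
is Lipschitz, and it suffices to bound $|F'(t)|$ for almost every $t\in(0,1)$. Put $W=\psi(V_t(T))$. As in Lemma 1(b), $|\partial_tV_t|\le1/(2n)$, so
$$|F'(t)|\le\frac1{2n}+\big|E[W\,\partial_t\log P_t(T)]\big|. \tag{4}$$

Let $A_0,\dots,A_D$ be the nodes on the path of $z$, repeating its leaf once it is reached. Write $m_j=m(A_j)>0$ and $p_j=p(A_j)$. Let $g_j$ be the gain at step $j$, with $g_j=0$ if no split is made. Set
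$$h_j=p_j^2-p_{j+1}^2.$$
Let $\mathcal F_j$ be generated by the choices at steps $0,\dots,j-1$ of this path, and define
$$S_z=\sum_{j=0}^{D-1}\big(h_j-E[h_j\mid\mathcal F_j]\big).$$
Define $S_{z'}$ in the same way from the path of $z'$.

At any node, the derivative of the log-probability of the chosen option is $1/\lambda$ times the difference between the derivative of its score and the mean of that derivative over the random option. By (3), the weight of $z$ affects scores only on its path, where the chosen score has derivative $h_j/(2n)$. Therefore
$$\partial_t\log P_t(T)=\frac{S_{z'}-S_z}{2n\lambda}. \tag{5}$$
We will show that $|E[WS_z]|\le2\tau$. The same proof applies to $z'$, and the theorem then follows from (4) and (5).

**Step 2: a martingale.** Let $M_j=E[W\mid\mathcal F_j]$ and $e_j=M_{j+1}-M_j$. Since $h_j$ is $\mathcal F_{j+1}$-measurable,
$$E[WS_z]=E\sum_{j=0}^{D-1}e_jh_j. \tag{6}$$
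The values of $\psi$ lie in an interval of length at most $\tau$. Orthogonality of martingale increments gives
$$E\sum_je_j^2\le\operatorname{Var}(W)\le\tau^2/4. \tag{7}$$

We also have
$$|e_j|\le m_j/4. \tag{8}$$
To see this, condition on $\mathcal F_j$. If the path has already stopped, then $e_j=0$. Otherwise write $V=V_{\rm in}+V_{\rm out}$, where $V_{\rm in}$ is the total gain in the subtree rooted at $A_j$. Then $0\le V_{\rm in}\le I(A_j)\le m_j/4$, and $V_{\rm out}$ is conditionally independent of the choices in that subtree. Both $M_j$ and $M_{j+1}$ are therefore averages, over $v\in[0,m_j/4]$, of the same 1-Lipschitz function
$$v\mapsto E[\psi(v+V_{\rm out})\mid\mathcal F_j].$$
This proves (8).

Let $\rho$ be the least $j\le D$ such that
$$m_j\le\tau\quad\text{or}\quad g_0+\dots+g_{j-1}\ge\tau,$$
and put $\rho=D$ if there is none. We divide the sum in (6) at $\rho$, using $|h_j|\le\min\{1,\,2|p_{j+1}-p_j|\}$.

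**Step 3: steps before $\rho$.** For $j\le\rho-2$ we have $m_{j+1}>\tau$, and the gains at these steps total less than $\tau$. The first inequality of Lemma 1(a) gives
$$\sum_{j<\rho}h_j^2\le1+4\sum_{j\le\rho-2}\frac{g_j}{m_{j+1}}\le5.$$
By the Cauchy–Schwarz inequality and (7),
$$E\sum_{j<\rho}|e_jh_j|\le\frac{\sqrt5}2\,\tau.$$

**Step 4: the remaining steps.** Suppose $\rho<D$. If $g_0+\dots+g_{\rho-1}\ge\tau$, then $W=\psi(\tau)$ whatever the other choices are, because gains are nonnegative. Hence $e_j=0$ for all $j\ge\rho$.

Otherwise $m_\rho\le\tau$. By (8) and the second inequality of Lemma 1(a),
$$\sum_{j\ge\rho}|e_jh_j|\le\frac12\sum_{j\ge\rho}m_j|p_{j+1}-p_j|\le\frac12\sum_{j\ge\rho}(m_j-m_{j+1})\le\frac\tau2.$$

Together, Steps 3 and 4 give $|E[WS_z]|\le(1+\sqrt5)\tau/2\le2\tau$. The last assertion of the theorem is the case $\psi(v)=\min(v,1/4)$. ∎

### Proof of Theorem 3

Apply Theorem 2 to $\psi_\tau/2$ with $\lambda=\eta\tau/(8L)$. Each expectation in (2) has sensitivity at most
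$$\frac{1+32L/\eta}{n}\le\frac{33L}{\eta n},$$
and so does their maximum.

We next show that $T_\tau$ is $\sigma_\tau$-greedy with probability at least $1-1/n$. Call a choice *bad* if its score is at least $\sigma_\tau/2$ below the best score at that node. There are at most $2qn+1\le3qn$ options, so each choice is bad with conditional probability at most $3qne^{-L}$. At most $n$ nodes per level contain a synthetic record, so there are at most $nD\le2n^2$ choices. Some choice is bad with probability at most $6qn^3e^{-L}=1/n$.

Suppose that none is bad. Every chosen split gains more than $\kappa'-\sigma_\tau/2=\kappa$. By Lemma 1(c), it also gains more than $G(A)-\sigma_\tau/2$. If "stop" is chosen, then $G(A)<\kappa'+\sigma_\tau/2=\kappa+\sigma_\tau$. A node without synthetic records has $G(A)=0$. Thus the tree is $\sigma_\tau$-greedy.

*Upper bound.* On this event, either $V(T_\tau)\le\tau/4$, so that $\psi_\tau(V(T_\tau))=0$, or $\sigma_\tau\le\eta V(T_\tau)$. In the second case,
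$$\psi_\tau(V(T_\tau))\le V(T_\tau)\le V^+_\eta.$$
The complementary event contributes at most $1/(4n)$ to the expectation. Hence $s_\eta\le V^+_\eta+1/(4n)$.

*Lower bound.* Let $t$ belong to the set defining $V^-_\eta$. We show that $s_\eta\ge t-1/(4n)$, which is immediate if $t\le1/(4n)$. Otherwise there is $\tau\in\mathcal C$ with $\tau/2<t\le\tau$. Since $\sigma_\tau\le\eta t$, we have $V(T_\tau)\ge t$ with probability at least $1-1/n$. As $\psi_\tau$ is nondecreasing and $\psi_\tau(t)=t$,
$$s_\eta\ge(1-1/n)t\ge t-\frac1{4n}.\qquad∎$$

### Proof of Theorem 4

Condition on the candidates and their synthetic datasets, which are independent of $X$. Write $s_i=s_\eta(X,Y_i)$ and $\Lambda=\epsilon/(4\Delta)$. The distribution $\pi_i\propto e^{-\Lambda s_i}$ is $\epsilon/2$-DP by Theorem 3 and Proposition 1.

Put $\xi_i=\Lambda(s_i-\hat s_i)$. The error $|s_i-\hat s_i|$ is at most the largest error of $|\mathcal C|$ averages, each of $R$ independent variables in $[0,1/4]$. Hoeffding's lemma says that a centered variable $Z$ with range of length $w$ satisfies $Ee^{xZ}\le e^{x^2w^2/8}$. With $r=16H/\epsilon\ge2$, it gives
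$$Ee^{r|\xi_i|}\le2|\mathcal C|\exp\Big(\frac{r^2\Lambda^2}{128R}\Big)=2|\mathcal C|\exp\Big(\frac{H^2}{8R\Delta^2}\Big)\le e^{2H}.$$
By Jensen's inequality, $Ee^{2|\xi_i|}\le e^{4H/r}=e^{\epsilon/4}$. By the Cauchy–Schwarz inequality, $Ee^{\xi_i-\xi_j}\le e^{\epsilon/4}$ for all $i,j$.

The algorithm selects $i$ with probability $\pi_iE[1/Z_i]$, where $Z_i=\sum_j\pi_je^{\xi_j-\xi_i}$. Two applications of the convexity of $1/x$ give
$$e^{-\epsilon/4}\le\frac1{EZ_i}\le E\frac1{Z_i}\le\sum_j\pi_jEe^{\xi_i-\xi_j}\le e^{\epsilon/4}.$$
This holds for every dataset. The privacy loss is therefore at most $\epsilon/4+\epsilon/2+\epsilon/4=\epsilon$.

The same bound shows that an index with $s_i>\min_js_j+x$ is selected with probability at most $Be^{\epsilon/4-\Lambda x}$. Take $x=\Delta+(4\Delta/\epsilon)\log(B/\delta)$ and apply faithfulness to obtain the accuracy claim.

Finally, the nodes at one level contain at most $2n$ records in total. Sorting them along each coordinate and taking cumulative counts gives all scores at that level in $O(qn\log(2n))$ operations. The bound on $R$ follows from $\Delta\ge1/n$. ∎

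## 8 Appendix: Proofs of Theorems 5 and 6

We repeatedly use that $\partial J/\partial b\ge1/4$ when $a\ge b$ and $\partial J/\partial b\le1/4$ when $a\le b$, along with the symmetric statements for $\partial J/\partial a$.

### Proof of Theorem 5

(a) Let $r$ be the least integer greater than $2\eta n$ with $r\equiv n\pmod4$. Then $r\le2\eta n+4\le n/5$. Put $k=(n-r)/4$, so that $k\ge r$ and $n\le5k$.

Place all synthetic records at $(0,0)$. Both $X$ and $X'$ have $k$ records at each of the four points $(\pm1,0)$ and $(\pm1,1)$. The remaining $r$ records are at $(0,1)$ in $X$ and at $(1,0)$ in $X'$.

Any split of the node containing the origin cuts off only original records. Cutting off $r$ more raises the gain by at least $r/(8n)>\eta/4$. Consider any $\eta/4$-greedy tree.

On $X$, the root must split on the second coordinate, since this cuts off $2k+r$ records and every alternative cuts off at most $2k$. The next split cuts off at most $k$ of the remaining $2k$. Therefore
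$$V^+_\eta(X,Y)\le\frac14-\frac{J(n,k)}{2n}=\frac14-\frac k{2(n+k)}\le\frac16.$$

On $X'$, the root must cut off the $2k+r$ records with first coordinate $1$. The next split must cut off all $2k$ remaining records, since every alternative cuts off at most $k$. Thus $V^-_\eta(X',Y)=1/4$.

A faithful score changes by at least $1/12-1/(2n)\ge1/15$ over these $r$ replacements. Its sensitivity is at least $1/(15r)\ge1/(30(\eta n+2))$. If $\eta=0$ and $n\equiv1\pmod4$, then $r=1$, which proves the assertion about ordinary greedy trees.

(b) Fix $Y$ and use the extension formula of McShane (1934):
$$s(X)=\sup_{X'}\Big\{V^-_\eta(X')-\frac{4\,d(X,X')}{\eta n}\Big\}.$$
This score has sensitivity at most $4/(\eta n)$ and is at least $V^-_\eta(X)$. It remains to show that it is at most $V^+_\eta(X)$.

Fix $X'$, write $d=d(X,X')$, and let $t$ belong to the set defining $V^-_\eta(X')$. We need $t-4d/(\eta n)\le V^+_\eta(X)$. This is immediate if $d/n\ge\eta t/4$.

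Otherwise, grow an exactly greedy tree $T$ on $X$ with complexity threshold $\kappa+\eta t/4$. It is $\eta t/4$-greedy on $X$. By Lemma 1(b), all gains on $X'$ differ from those on $X$ by less than $\eta t/4$. Hence $T$ is admissible and $\eta t$-greedy on $X'$, and its *pMSE* there is at least $t$.

Its *pMSE* on $X$ is then at least $t'=t-d/(2n)\ge t/4$. So $T$ is $\eta t'$-greedy on $X$, and $V^+_\eta(X)\ge t'\ge t-4d/(\eta n)$. ∎

### Proof of Theorem 6

Like Hyafil and Rivest (1976), we reduce from a covering problem for triples. We use the gap theorem for three-dimensional matching of Petrank (1994). It gives a constant $\alpha\in(0,1)$ such that, for a family of three-element subsets of a $3K$-element set, it is NP-hard to distinguish these cases:

- **Yes:** some $K$ triples are pairwise disjoint.
- **No:** every pairwise disjoint subfamily has at most $(1-\alpha)K$ triples.

Set $c_0=\alpha/64$. Given an instance, choose $n=3K\ell$, polynomial in $K$, with $n^c\ge18K$ and $n\ge16/\alpha$. Use one binary coordinate for each triple. Let $Y$ contain $\ell$ copies of the incidence vector of each element. Put all of $X$ at the origin, and take $D=K$.

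**No case.** Take any family of at most $K$ triples and a maximal disjoint subfamily. Each triple outside that subfamily adds at most two new elements. The family therefore covers at most $(3-\alpha)K$ elements. In any tree of depth at most $K$, the leaf containing the origin consequently holds all $n$ original records and at least $\alpha n/3$ synthetic ones. Thus
$$s(X,Y)\le\frac14-\frac{J(\alpha n/3,n)}{2n}+\frac1{4n}\le\frac14-\frac\alpha8+\frac1{4n}. \tag{9}$$

**Yes case.** Fix a matching of $K$ disjoint triples. Let $z$ have coordinate $0$ for triples in the matching and $1$ for all others. Put $r=\lfloor\eta n\rfloor+1$, so that $\eta n<r\le2\eta n$ and $3r\le\ell$. Obtain $X'$ by moving $r$ original records to $z$. This dataset is used only in the analysis.

We claim that every $\eta/4$-greedy tree on $X'$ splits the node containing the origin on a new matching triple at each of its $K$ levels. Suppose this holds for the first $j<K$ levels. The current node contains all $n$ original records and $a=3\ell(K-j)$ synthetic records.

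An unused matching triple leaves children whose values of $J$ sum to $J(a-3\ell,n)$. Its gain is at least $3\ell/(8n)>\eta/4$, so the tree cannot stop. A used triple has gain zero and is inadmissible.

A triple outside the matching cuts off $r$ original records and $v\in\{0,\ell,2\ell,3\ell\}$ synthetic ones. Its children satisfy
$$J(v,r)+J(a-v,n-r)\ge J(a-3\ell,n-r)+\frac{3r}4\ge J(a-3\ell,n)+\frac r2.$$
For $v=3\ell$, the first inequality follows from $J(3\ell,r)\ge3r/4$. For $v\le2\ell$, it follows from
$$J(a-2\ell,n-r)\ge J(a-3\ell,n-r)+\ell/4,$$
which holds because $a-2\ell\le n-r$. The second inequality holds because $a-3\ell\le n-r$.

Such a split falls short of the best gain by at least $r/(4n)>\eta/4$, so it cannot be chosen. This proves the claim.

Every $\eta/4$-greedy tree on $X'$ therefore separates the two datasets completely, and $V^-_\eta(X',Y)=1/4$. By the assumed sensitivity,
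$$s(X,Y)\ge\frac14-\frac1{4n}-\frac{rc_0}{\eta n}\ge\frac14-\frac\alpha{32}-\frac1{4n}. \tag{10}$$

The bounds (9) and (10) differ by at least $\alpha/16>2c_0$. An estimate of $s(X,Y)$ within $c_0$ would distinguish the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
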